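# Inferring manifolds under unknown anisotropic and signal-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for manifold reconstruction usually require noise that is known, independent of the signal, or vanishing. We remove all three requirements for matrix-valued data, such as spectrograms. The only structural assumption is that, given the signal, the noise is invariant under rotations of one axis of the matrix. Its dependence along the other axis is unrestricted, it need not have moments, and its law may change arbitrarily from point to point of the manifold. We prove that a $d$-dimensional manifold is identifiable if the symmetric axis has length at least $2d+2$, and that identifiability fails at length $d+1$ or less. When the length is at least $(2d+1)(2d+2)$, we determine the minimax Hausdorff risk over $C^k$ manifolds, up to constants, for every sample size and noise level. One estimator attains this risk without knowing the noise level. At a fixed level, the rate is the same as for known white Gaussian noise.

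*Keywords:* Anisotropic noise; Deconvolution; Heteroscedasticity; Identifiability; Manifold reconstruction; Minimax rate

## 1. Introduction

Manifold reconstruction seeks the low-dimensional set around which noisy observations scatter. Dunson and Wu [10] reduce this task to local Gaussian process regressions, with the aim of avoiding restrictive assumptions on the noise. Their theorems nevertheless concern independent $\mathcal N(0,\sigma^2I)$ noise with small $\sigma$. This leaves a basic question: how little can be known about the noise if the manifold is still to be recovered?

Their bird vocalization data show what is at stake. Each observation is a $75\times197$ matrix, with rows indexed by frequency and columns by time. Background sound is stronger in some frequency bands than in others, is correlated across bands, and varies with habitat, as the calls may also do. Normalizing each recording for volume ties the noise to the signal further. The noise is therefore anisotropic and signal dependent, with an unknown law. What one may hope for, as an idealization, is that it has no preferred direction along the time axis.

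We show that this one symmetry suffices. Our contributions are: (1) identifiability under any noise with this symmetry, with a condition on the number of columns that is sharp within a factor of two; and (2) the minimax rate at every noise level and every order of smoothness, attained by an estimator that is told nothing else about the noise.

We first review work related to identifiability. Gassiat, Le Corff and Lehéricy [15] and Capitao-Miniconi, Gassiat and Lehéricy [7] allow an unknown noise law, provided the noise is independent of the signal and splits into two independent blocks. For general compact supports, [7] obtains the rate $1/\log n$ up to powers of $\log\log n$. Bruni and Koch [6] study continuous Gaussian mixtures with unknown smooth mean and variance functions. Anisotropic signal-dependent noise is allowed by Puchkin and Spokoiny [20] when its size tends to zero, and by Landa and Cheng [19] when the ambient dimension grows with $n$. We need neither limit.

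Turning to rates, Aamari and Levrard [1] obtain $(\log n/n)^{k/d}$ without noise, and Aizenbud and Sober [2] obtain regression-type rates for data uniform in a tube. Under small Gaussian noise, [13, 25] reach an error of order $\sigma^2$, up to a logarithm. Qiao and Yao [21] prove a sharp minimax rate for $C^2$ manifolds at the Gaussian noise level $\sigma\asymp(\log n/n)^{1/(d+2)}$. For fixed known Gaussian noise, [16] gives logarithmic upper and lower bounds over possibly unbounded manifolds, and [14] treats manifolds on the boundary of their convex hull.

Several of our tools are classical. The noise laws are the spherical matrix distributions of Dawid [9]. Recovering a thin source from one frequency is the idea behind Rellich's lemma [8] and inverse source problems [11], and complex moments play a related role in [17]. We quantify it by propagation of smallness [4]. We also use generic linear embeddings [3, 5], moment matching [24], and many-bump lower bounds [18]. Table 1 collects the notation.

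**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $p,\ q,\ D=pq$ | Numbers of rows and columns; ambient dimension |
| $M,\ P$ | The manifold; the law of the signal |
| $\Phi_x$ | Chart of $M$ at $x$ |
| $\mathcal Q(\sigma)$ | Models with noise level at most $\sigma$ |
| $d_H$ | Hausdorff distance |
| $\hat\nu(\xi)$ | $\int e^{i\xi\cdot x}\nu(dx)$ |
| $\varepsilon_n,\ h_n$ | $\log n/n$ and $\log(e+\sigma\log n)/\log n$ |

## 2. Manifold reconstruction via plane waves

### 2.1. Setup of the problem

Identify $\mathbb R^{p\times q}$ with $\mathbb R^D$, with the Frobenius norm $|\cdot|$, and write $\langle z\rangle=1+|z|$. Fix integers $1\le d<D$ and $k\ge2$, and positive constants $\tau\le1$, $L$, $P_-$, $P_+$. Unless stated otherwise, constants $c,C$ depend only on these quantities and on $p,q$. We observe $n\ge3$ independent copies of $Y=X+\eta$.

**Assumption 2.1.** For every orthogonal $q\times q$ matrix $O$, the pair $(X,\eta O)$ has the same law as $(X,\eta)$.

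For example, given $X$, the columns of $\eta$ may be independent $\mathcal N\{0,\Sigma(X)\}$ vectors, where $\Sigma(\cdot)$ is any measurable covariance field. The covariance may also be random, singular or heavy tailed. When $p=1$, the assumption says that the noise is conditionally isotropic.

**Assumption 2.2.** $M\subset\bar B(0,1)$ is a closed $d$-dimensional submanifold with reach at least $\tau$. Each $x\in M$ has a chart
$$\Phi_x(s)=x+O_xs+g_x(s),\qquad s\in\mathbb R^d,\ |s|\le\tau/4,$$
whose image lies in $M$ and contains $M\cap B(x,\tau/4)$. Here $O_x$ is an isometry onto $T_xM$. The function $g_x$ is normal to $T_xM$, satisfies $g_x(0)=0$ and $Dg_x(0)=0$, and has $C^k$ norm at most $L$. The law $P$ of $X$ has a density on $M$ with values in $[P_-,P_+]$.

The density need not be continuous. Let $\mathcal Q(\sigma)$ be the set of laws $Q$ of $(X,\eta)$ that satisfy both assumptions and
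$$\operatorname{pr}(|\eta|\le\sigma\mid X)\ge3/4\quad\text{almost surely}.$$
We write $Qf=\mathbb Ef(Y)$.

### 2.2. Plane waves and isotropic projections

Two matrices $\xi$ with the same Gram matrix $\xi\xi^\top$ differ by an orthogonal factor on the right. Hence $\mathbb E(e^{i\xi\cdot\eta}\mid X=x)$ is a real function $\psi_x(\xi\xi^\top)$, and
$$\mathbb Ee^{i\xi\cdot Y}=\int e^{i\xi\cdot x}\,\psi_x(\xi\xi^\top)\,P(dx).\tag{2.1}$$
On frequencies with a fixed Gram matrix, the noise reweights the manifold without moving it.

When $p=1$, every superposition $f(y)=\int_{|\theta|=1}g(\theta)e^{i\omega\theta\cdot y}d\theta$ therefore satisfies
$$Qf=\int f(x)\,\psi_x(\omega^2)\,P(dx),\qquad\text{and}\qquad\psi_x(\omega^2)\ge\tfrac34\cos1-\tfrac14>\tfrac17\ \text{ if }\omega\sigma\le1.\tag{2.2}$$

For general $p$, some linear images of the noise are exactly isotropic. Let $J=2d+1$ and $q\ge J(J+1)$. Take $q\times(J+1)$ matrices $A_1,\dots,A_J$ whose columns together are orthonormal, and vectors $u_1,\dots,u_J$ in the unit ball of $\mathbb R^p$. Put
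$$\pi(y)=\frac1J\sum_{j=1}^JA_j^\top y^\top u_j\in\mathbb R^{2d+2}.\tag{2.3}$$
Then $\|\pi\|\le1$. For each orthogonal $R$ of order $J+1$, there is an orthogonal $O$ with $OA_j=A_jR$ for all $j$, and then $\pi(\eta O)=R^\top\pi(\eta)$. So $\pi(\eta)$ is conditionally isotropic, whatever the dependence between the rows of $\eta$.

### 2.3. Main challenges and motivation

The weight in (2.1) changes with the Gram matrix, so Fourier inversion is unavailable. It is also unknown and rough, and its fluctuations can mask a small displacement of $M$. We handle this by constructing superpositions of plane waves that vanish to order $k$ along a piece of manifold and have a nonzero normal derivative. They respond to displacement and hardly respond to reweighting.

Such functions cannot have compact support, so the rest of $M$ interferes. At resolutions coarser than $\sigma$, we aim the wave along a line that misses the rest of $M$. At finer resolutions, we propagate information inward through the complement of $M$.

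### 2.4. The estimator

Let $\mathcal F_n$ be the finite family of functions in Theorem 3.2 below, and let $t_n=\log(2n^k|\mathcal F_n|)$.

**Algorithm 1.**

1. Call a model $Q$ *accepted* if, for every $f\in\mathcal F_n$,
$$\Big|\frac1n\sum_{i=1}^nf(Y_i)-Qf\Big|<\Big(\frac{2t_n\,Qf^2}{n}\Big)^{1/2}+\frac{2t_n}n.$$
2. Find the smallest $\hat\sigma\in\{2^jn^{-k}:j=0,1,\dots\}$ such that $\mathcal Q(\hat\sigma)$ contains an accepted model.
3. Output the manifold $\hat M$ of such a model. If none exists, output a fixed manifold of the class.

To make the choice measurable, take the first accepted member of a countable subset of $\mathcal Q(\hat\sigma)$ that is dense for the vector $(Qf,Qf^2)_{f\in\mathcal F_n}$.

## 3. Theoretical analysis

### 3.1. Geometric preliminaries

By Federer [12, Theorems 4.8 and 4.18], $M$ has reach at least $\tau$ if and only if
$$\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\tau)\qquad(x,y\in M).\tag{3.1}$$
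In that case, $\operatorname{dist}(x+t\theta,M)=t$ for every unit normal $\theta$ at $x$ and $0\le t<\tau$. Assumption 2.2 gives
$$P\{B(z,r)\}\le Cr^d\quad(z\in\mathbb R^D,\ r>0),\qquad P\{B(x,r)\}\ge cr^d\quad(x\in M,\ r\le1).\tag{3.2}$$

Call a compact set *$d$-thin* if, for some $C_0$ and all $r\le1$, it is covered by $C_0r^{-d}$ balls of radius $r$. By (3.2), our manifolds are $d$-thin with a common $C_0$. Thin sets may also have boundaries, crossings and components of different dimensions.

### 3.2. Identifiability

The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let $(X,\eta)$ and $(X',\eta')$ satisfy Assumption 2.1, and let $X$ and $X'$ have $d$-thin supports.*

1. *Suppose $q\ge d+1+\min(p,d+1)$. If $X+\eta$ and $X'+\eta'$ have the same law, then so do $X$ and $X'$.*
2. *Under the same condition on $q$, suppose $\eta$ is unbounded and $\Omega,\Omega'$ are invertible $q\times q$ matrices. If $X+\eta\Omega$ and $X'+\eta'\Omega'$ have the same law, then so do $X$ and $X'$.*
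3. *If $q\le d+1$, the conclusion of statement 1 can fail, even for uniform laws on two disjoint smooth closed $d$-manifolds and bounded independent noises.*

**Interpretation of the conclusion.** For any number of rows, $2d+2$ columns suffice, so a curve needs four. There is no genericity condition and no bound on the size of the noise. Statement 2 allows an unknown correlation along the time axis as well. In particular, it covers nondegenerate matrix normal noise with both covariance factors unknown and the row factor depending arbitrarily on the signal.

**The role of the symmetry.** For $q=1$, Assumption 2.1 only asks that $\eta$ be symmetric in sign. Then arbitrarily small noise destroys identifiability: tangential noise $\pm\sigma$ turns the uniform law on a circle of radius $a$ into the uniform law on a circle of radius $(a^2+\sigma^2)^{1/2}$.

### 3.3. The minimax rate

In this subsection we assume
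$$q\ge(2d+1)(2d+2),\qquad\text{or}\qquad p=1\ \text{ and }\ q\ge2d+2.\tag{3.3}$$
Define
$$r_n(\sigma)=\Big(\frac{\log n}n\Big)^{k/d}+\Big\{\frac{\min(1,\sigma)^2\log n}{n}\Big\}^{k/(2k+d)}+\min\Big\{1,\ \sigma,\ \frac{\log(e+\sigma\log n)}{\log n}\Big\}^k.$$

The main step is to show that polynomially many averages separate any two distant manifolds. The proof is in Appendices C and D.

**Theorem 3.2.** *Assume (3.3). There is a family $\mathcal F_n$ of at most $n^C$ functions $f:\mathbb R^D\to[-1,1]$, not depending on $\sigma$, with the following property. For each $R\ge1$ there is $C_R$ such that, if $Q,Q'\in\mathcal Q(\sigma)$ have manifolds $M,M'$ and*
$$|Qf-Q'f|\le R\big[\{\varepsilon_n(Qf^2+Q'f^2)\}^{1/2}+\varepsilon_n\big]\qquad(f\in\mathcal F_n),\tag{3.4}$$
*then $d_H(M,M')\le C_R\,r_n(\sigma)$.*

Our main result follows. Its proof is in Appendix E. Let $\mathbb S$ be a $d$-sphere of radius $1/2$ centered at the origin.

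**Theorem 3.3.** *Assume (3.3). The following hold for all $n\ge3$ and $\sigma\ge0$.*

1. *Under every $Q\in\mathcal Q(\sigma)$, Algorithm 1 satisfies $d_H(\hat M,M)\le Cr_n(\sigma)$ with probability at least $1-n^{-k}$.*
2. *If $\tau\le1/4$, $L$ is large enough and $P_-<1/\operatorname{Vol}(\mathbb S)<P_+$, then*
$$c\,r_n(\sigma)\le\inf_{\tilde M}\ \sup_{Q\in\mathcal Q(\sigma)}\mathbb E\,d_H(\tilde M,M)\le C\,r_n(\sigma),$$
*where the infimum is over all estimators.*

**Discussion of the noise level.** The rate has four regimes.

| Range of $\sigma$ | Minimax rate |
|---|---|
| $\sigma\le\varepsilon_n^{k/d}$ | $\varepsilon_n^{k/d}$ |
| $\varepsilon_n^{k/d}\le\sigma\le\varepsilon_n^{1/(2k+d-2)}$ | $(\sigma^2\varepsilon_n)^{k/(2k+d)}$ |
| $\varepsilon_n^{1/(2k+d-2)}\le\sigma\le1/\log n$ | $\sigma^k$ |
| $\sigma\ge1/\log n$ | $\min(1,h_n)^k$ |

For small $\sigma$, error $\sigma^k$ is thus reached with a sample of size of order $\sigma^{-(2k+d-2)}\log(1/\sigma)$. For $k>2$ this is below the curvature bias $\sigma^2$ of local averaging. For $k=2$, the boundary between the second and third rows gives the rate found for Gaussian noise in [21].

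**The price of not knowing the noise.** At fixed $\sigma>0$, the rate is $(\log\log n/\log n)^k$. Appendix E shows that the same lower bound holds for known white Gaussian noise. So anisotropy, signal dependence and heavy tails together cost only a constant factor.

**Interpolation and uncertainty.** The output $\hat M$ is itself a $C^k$ manifold with reach at least $\tau$, and statement 1 controls all points interpolated on it simultaneously. Given an upper bound $\sigma$ on the noise level, the $Cr_n(\sigma)$-neighborhood of $\hat M$ is a finite-sample confidence tube for $M$.

## 4. Discussion

We have shown that symmetry along one axis of the data can replace a model for the noise, with no loss in rate at a fixed noise level. The result is statistical. Algorithm 1 searches over models and is not computationally practical, and our constants depend on $D$.

Two gaps remain in the conditions on $q$. Identifiability is open for $d+2\le q\le d+\min(p,d+1)$, a range that is empty when $p=1$. We also do not know whether the quadratic condition in (3.3) can be made linear. It would be useful, too, to combine the test functions of Appendix C with the local regressions of [10] to obtain a fast method.

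## Appendix A. Preliminary lemmas on the Helmholtz equation

Here $D\ge3$ is any dimension, and $d\theta$ is the uniform probability on the unit sphere. A *wave of frequency* $\omega>0$ is a solution of $(\Delta+\omega^2)v=0$. The outgoing fundamental solution satisfies $(\Delta+\omega^2)G_\omega=-\delta_0$. The standard bounds for Hankel functions [23] give
$$|G_\omega(x)|\le C|x|^{2-D}(1+\omega|x|)^{(D-3)/2}.\tag{A.1}$$
Write $\|v\|_r=\sup_{B(0,r)}|v|$.

**Lemma A.1.** *There is $C_1=C_1(D)\ge2$ with the following property. Let $v$ be a wave near $\bar B(0,r)$, let $N\ge2\omega r$ be an integer, and let $0<t<1$. Let $v_N$ be the part of $v$ made of spherical harmonics of degree less than $N$.*

1. $\|v-v_N\|_{tr}\le C(1-t)^{-D}t^{N/4}\|v\|_r$.
2. *$v_N(x)=\int g(\theta)e^{i\omega\theta\cdot x}d\theta$ with $|g|\le\{C_1N/(\omega r)\}^N\|v\|_r$.*
3. $\|v\|_{tr}\le C_1^N\|v\|_{r/4}+C(1-t)^{-D}t^{N/4}\|v\|_r$.

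*Proof.* By separation of variables, the degree $l$ part of $v$ is $j_l(\omega|x|)h_l(x)$. Here $h_l$ is a homogeneous harmonic polynomial of degree $l$, and $j_l(s)=\Gamma(\alpha+1)(2/s)^\alpha J_\alpha(s)$ with $\alpha=l+D/2-1$. We use the following facts [23]: $|j_l|\le1$, and $j_l(s)=\prod_i(1-s^2/s_i^2)$, where $s_i>\alpha$ and $\sum_is_i^{-2}=1/(4\alpha+4)$. In dimensions $D$ and $D+1$, projection onto degree $l$ has norm at most $C(1+l)^{D/2}$ on bounded functions.

(1) If $l\ge N$ and $s\le\omega r\le l/2$, then $j_l(s)>0$ and
$$-\frac{sj_l'(s)}{j_l(s)}=\sum_i\frac{2s^2}{s_i^2-s^2}\le\frac{2s^2}{3(\alpha+1)}\le\frac l2.$$
So $s^{l/2}j_l(s)$ increases there. The degree $l$ part is therefore at most $C(1+l)^{D/2}t^{l/2}\|v\|_r$ on $B(0,tr)$. Sum over $l\ge N$.

(2) The function $e^{\omega s}v(x)$ is harmonic in $(x,s)\in\mathbb R^{D+1}$, so its homogeneous Taylor terms are its spherical harmonic parts. Setting $s=0$ in the term of degree $l$ and projecting onto degree $l$ in $\mathbb R^D$ gives $h_l$. Hence
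$$|h_l(x)|\le C(1+l)^De^{\omega r}(|x|/r)^l\|v\|_r.\tag{A.2}$$
The Funk–Hecke formula reads
$$\int h_l(\theta)e^{i\omega\theta\cdot x}d\theta=\frac{(i\omega/2)^l\,\Gamma(D/2)}{\Gamma(l+D/2)}\,j_l(\omega|x|)h_l(x).$$
Sum over $l<N$, using (A.2) and $\omega r\le N/2$.

(3) Applying (A.2) with radius $r/4$ gives $\|v_N\|_r\le C_1^N\|v\|_{r/4}$. Add (1). ∎

**Lemma A.2.** *Let $D\ge d+2$ and let $S\subset\bar B(0,1)$ be $d$-thin. Let $\nu$ be a complex measure on $S$ of total variation at most $2$. Put $W=G_\omega*\nu$ and $a=\sup_{|\theta|=1}|\hat\nu(\omega\theta)|$.*

1. *For each $r_0\in(0,1)$ there are $c_0,C>0$, depending only on $r_0,d,D,C_0$, with the following property. If an integer $m\ge\omega/c_0$ satisfies $a\le\{\omega/(C_1m)\}^m$, then $|W(z)|\le Ce^{-c_0m}$ whenever $|z|\le2$ and $\operatorname{dist}(z,S)\ge r_0$.*
2. *If $a=0$, then $\nu=0$.*

*Proof.* (1) We take $c_0\le1/4$. For $4\le|z|\le8$, apply parts 1 and 2 of Lemma A.1 to $v=G_\omega(z-\cdot)$, with $r=2$, $t=1/2$ and $N=m$. This gives
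$$|W(z)|\le Cm^D(2^{-m}+2^{-m/4})\le Ce^{-m/8}.$$

Now let $z$ be as in the statement. Cover $S$ by $Cr^{-d}$ balls of radius $r$ centered in $S$. The rays from $z$ that pass within $6r$ of a center have directions of total measure at most $Cr^{-d}(r/r_0)^{D-1}$. Since $D-1>d$, we can fix a small $r$ for which some ray stays at distance at least $5r$ from $S$.

Choose boundedly many points $z_0,z_1,\dots$ on this ray, spaced at most $r$ apart, starting at $|z_0|=6$ and ending at $z$. On each $\bar B(z_j,4r)$, the function $W$ is a wave bounded by $Cm^D$. Suppose $|W|\le Ce^{-b_jm}$ on $B(z_j,r)$, which holds with $b_0=1/8$. Apply Lemma A.1(3) with radius $4r$, $t=1/2$ and $N=\lceil b_jm/(2\log C_1)\rceil$. It gives $|W|\le Ce^{-b_{j+1}m}$ on $B(z_j,2r)\supset B(z_{j+1},r)$, where $b_{j+1}>0$ depends only on $b_j$ and $C_1$. The conditions $N\ge8\omega r$ all hold if $c_0$ is small.

(2) Letting $m\to\infty$ shows that $W=0$ on $B(0,2)\setminus S$. The set $S$ is Lebesgue null and $W$ is locally integrable. Hence $\nu=-(\Delta+\omega^2)W=0$. ∎

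By scaling, part 2 holds for any complex measure on any $d$-thin set.

## Appendix B. Proof of Theorem 3.1

### B.1. Statement 1 when $q\ge p+d+1$

Fix a positive definite $p\times p$ matrix $\Lambda_*$ and put
$$\nu(dx)=\psi'_x(\Lambda_*)P'(dx)-\psi_x(\Lambda_*)P(dx).$$
Let $\mathcal Z$ be the set of positive definite $\Lambda$ such that $\hat\nu(\xi)=0$ whenever $\xi\xi^\top=\Lambda$. By (2.1), $\Lambda_*\in\mathcal Z$.

We claim that if $\Lambda\in\mathcal Z$, $u\ne0$ and $\Lambda+tuu^\top$ is positive definite, then $\Lambda+tuu^\top\in\mathcal Z$. Put $a=(u^\top\Lambda^{-1}u)^{-1}$. The matrix $\Lambda_0=\Lambda-auu^\top$ is positive semidefinite of rank $p-1$, and $a+t>0$. Choose $\xi_0$ with $\xi_0\xi_0^\top=\Lambda_0$. Its kernel $E\subset\mathbb R^q$ has dimension $q-p+1\ge d+2$. For $\theta\in E$ and orthogonal $O$, the matrix $(\xi_0+u\theta^\top)O$ has Gram matrix $\Lambda_0+|\theta|^2uu^\top$.

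Consider the function $\theta\mapsto\hat\nu\{(\xi_0+u\theta^\top)O\}$ on $E$. It is the Fourier transform of a linear image of the measure $e^{i(\xi_0O)\cdot x}\nu(dx)$, and this image has $d$-thin support. The function vanishes on the sphere $|\theta|^2=a$, so it vanishes identically by Lemma A.2(2). Taking $|\theta|^2=a+t$ and varying $O$ proves the claim.

Any positive definite $\Lambda$ can be reached from $\Lambda_*$ by such rank-one steps, going up to $\Lambda_*+\Lambda$ and then down. Thus $\hat\nu$ vanishes on all matrices of rank $p$, and $\nu=0$. Letting $\Lambda_*\to0$ gives $P=P'$.

### B.2. Statement 1 when $q\ge2d+2$

For each $U\in\mathbb R^{(d+1)\times p}$, Section B.1 applies to $UX+U\eta$. Hence $UX$ and $UX'$ have the same law.

Let $S$ be the union of the two supports, and give $U$ independent entries uniform on $[-1,1]$. For $v\ne0$ we have $\operatorname{pr}(|Uv|\le r)\le C(r/|v|)^{d+1}$. Fix $x\in S$ and $\delta>0$, and cover $S\setminus B(x,\delta)$ by $Cr^{-d}$ balls of radius $r$. The probability that $Uy=Ux$ for some $y$ in this set is at most $Cr\delta^{-d-1}$ for every small $r$, so it is zero.

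By Fubini's theorem, there is a $U$ for which the set $S_0$ of points of $S$ that are alone in their fiber has full $P+P'$ measure. For compact $E\subset S_0$,
$$P(E)=\operatorname{pr}(UX\in UE)=\operatorname{pr}(UX'\in UE)=P'(E).$$
Hence $P=P'$.

### B.3. Statements 2 and 3

For statement 2, let $Y=X+\eta\Omega$ and choose an unbounded row $\eta_i$. The variable $\eta_i\Omega\theta$ has the law of $|\Omega\theta|\eta_{i1}$. Since $X$ is bounded, the upper $\alpha$-quantile of $Y_i\theta$ is $|\Omega\theta|z_\alpha+O(1)$, where $z_\alpha\to\infty$ as $\alpha\to0$. The same argument applies to row $i$ of the second model. Ratios of quantiles show that $|\Omega'\theta|=c|\Omega\theta|$ for all $\theta$, so $\Omega'=cO\Omega$ with $O$ orthogonal. Now apply statement 1 to $Y\Omega^{-1}$.

For statement 3, let $Z,Z'$ be independent and uniform on centered spheres of different radii in a subspace $E$. If $D=d+1$, take $E=\mathbb R^D$. Otherwise let $E$ consist of the matrices supported on the first row.

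If $\dim E=d+1$, put $V=0$. If not, let $V$ be independent of $Z,Z'$ and uniform on a sphere of dimension $d+1-q$ in $E^\perp$, which exists because $D\ge d+2$. The models $(X,\eta)=(Z+V,Z')$ and $(X',\eta')=(Z'+V,Z)$ give the same $Y$. ∎

## Appendix C. Waves that detect a displacement

In this appendix and in Sections D.1–D.2, the noise is conditionally isotropic ($p=1$) and $D\ge2d+2$. We fix $b\in(0,1/4]$, whose value is chosen in Section D.1.

### C.1. Construction of the waves

Let $\Gamma$ be a manifold of the class, $x\in\Gamma$ and $T=T_x\Gamma\cong\mathbb R^d$. Let $\theta$ be a unit normal at $x$. Write $z=u+v+t\theta$ with $u\in T$ and $v\in V=(T+\mathbb R\theta)^\perp$.

Let $\mathcal S$ be the space of real functions $a(u)=\int\tilde a(\xi)e^{i\xi\cdot u}d\xi$ with $\tilde a$ smooth and supported in $|\xi|\le b$, with the Schwartz topology. It is closed under differentiation and under multiplication by real polynomials. Fix $\chi\in\mathcal S$ with $\chi\ge0$ everywhere and $\chi\ge1$ on $|u|\le3$. For example, square the Fourier transform of a suitable nonnegative radial bump of radius $b/2$. Fix also a smooth radial function $\beta$ on $V$ with integral one and support in $|\zeta|\le b$.

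For $0<\kappa\le1$, put $\lambda^2=\kappa^2-|\xi|^2-|\zeta|^2$, $\phi_0=\cos(\lambda t)$ and $\phi_1=\sin(\lambda t)/\lambda$. Define
$$E_ja(z)=\iint\tilde a(\xi)\beta(\zeta)e^{i(\xi\cdot u+\zeta\cdot v)}\phi_j\,d\xi\,d\zeta\qquad(j=0,1).$$
These are real waves of frequency $\kappa$. On $T$ we have
$$E_0a=a,\qquad E_1a=0,\qquad\nabla E_1a=a\,\theta,$$
and the restriction to $T$ of any derivative of $E_ja$ lies in $\mathcal S$.

Both $\phi_j$ are entire in $\lambda^2$ and bounded by $e^{2|t|}$ for $|\lambda^2|\le4$. Cauchy's estimates and integration by parts give
$$|\partial^\alpha E_ja(z)|\le C_{\alpha,N}\langle u+v\rangle^{-N}e^{2|t|}\tag{C.1}$$
for all $\alpha$ and $N$, uniformly in $\kappa$ and over bounded sets of $a$.

**Lemma C.1.** *For all sufficiently small $\ell>0$, there is a function $F=E_1\chi+\ell E_0a$, with $a$ in a fixed bounded subset of $\mathcal S$, having the following property. If $z\in(\Gamma-x)/\ell$, $|z|\le2\ell^{-1/3}$ and $|w|\le1$, then*
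$$|F(z+w)-\chi(u)\,\theta\cdot w|\le C_N(\ell^{k-1}+\ell|w|+|w|^2)\langle z\rangle^{-N}$$
*for every $N$. Here $u$ is the component of $z$ in $T$, and $|z-u|\le1$.*

*Proof.* We have $z=z_\ell(u)$, where
$$z_\rho(u)=u+\frac{g_x(\rho u)}\rho=u+\int_0^1Dg_x(s\rho u)u\,ds\qquad(0\le\rho\le\ell).$$
This function is $C^{k-1}$ in $\rho$. Its $j$th derivative is $O(|u|^{j+1})$ and is a polynomial in $u$ at $\rho=0$. Also $|z_\rho(u)-u|\le C\ell|u|^2\le1$. Taylor's formula in $\rho$ and (C.1) give
$$E_ia\{z_\ell(u)\}=E_ia(u)+\sum_{j=1}^{k-2}\ell^jR_{i,j}a(u)+O(\ell^{k-1}\langle u\rangle^{-N}),$$
where the linear operators $R_{i,j}:\mathcal S\to\mathcal S$ map bounded sets to uniformly bounded sets.

Define recursively
$$a_j=-R_{1,j}\chi-\sum_{i=1}^{j-1}R_{0,j-i}a_i,\qquad a=\sum_{j=1}^{k-2}\ell^{j-1}a_j.$$
All terms of order below $\ell^{k-1}$ cancel, so $F(z)=O(\ell^{k-1}\langle u\rangle^{-N})$. By (C.1), $\nabla F(z)=\chi(u)\theta+O(\ell\langle u\rangle^{-N})$, and the second derivatives of $F$ on $\bar B(z,1)$ are $O(\langle u\rangle^{-N})$. Expand in $w$. ∎

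We call $f(y)=F\{(y-x)/\ell\}$ the *local wave* with data $(\Gamma,x,\theta,\ell,\kappa)$. Its frequency is $\omega=\kappa/\ell$. Let $\varphi:\mathbb R^D\to[0,1]$ be a rescaled smooth bump that equals one on $B(x,\ell^{2/3}/2)$ and is supported in $B(x,\ell^{2/3})$.

### C.2. Response to a displacement

Let $Q,Q'\in\mathcal Q(\sigma)$ and $\gamma=d_H(M,M')>0$. Exchanging the models if necessary, choose $x_0'\in M'$ with $\operatorname{dist}(x_0',M)=\gamma$. Write $x_0'=x_0+\gamma e_0$, with $x_0\in M$ and $e_0$ a unit normal at $x_0$. Put $\Phi=\Phi_{x_0}$ and
$$\nu_\omega(dx)=\psi'_x(\omega^2)P'(dx)-\psi_x(\omega^2)P(dx).$$

For a large constant $K$, let $H$ be the power of two with
$$KH^k\le\gamma<K(2H)^k.$$
If $\gamma$ is small in terms of $K$, then $2K\gamma\le H$. A chart $\tilde\Phi$ of $\Gamma$ *matches* $\Phi$ if their derivatives of orders $0,\dots,k-1$ at the origin differ by at most $H^k$. In that case,
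$$|\tilde\Phi(s)-\Phi(s)|\le C(H^k+|s|^k).\tag{C.2}$$

**Lemma C.2.** *There are constants $K$ and $\gamma_0$ such that the following holds when $\gamma\le\gamma_0$. Let $\tilde\Phi$ match $\Phi$, and let $x=\tilde\Phi(s_0)$ with $|s_0|\le H$. Let $f$ be a local wave of $\Gamma$ at $x$ with $\theta\cdot e_0\ge1/4$, $K\gamma\le\ell\le H$ and $\omega\sigma\le1$. Then*
$$\int\varphi f\,d\nu_\omega\ge c\,\gamma\,\ell^{d-1}.$$

*Proof.* The constants $c,C$ in this proof do not depend on $K$. For $y$ near $x_0$, put $s(y)=O_{x_0}^\top(y-x_0)$ and $w_0(y)=y-\Phi\{s(y)\}$. The function $w_0$ vanishes on $M$, and $w_0(x_0')=\gamma e_0$.

Compose $w_0$ with the chart of $M'$ at $x_0'$. On a ball of fixed radius, the composition is $O(\gamma)$ and has bounded $C^k$ norm. By the Landau–Kolmogorov inequality, its gradient is $O(\gamma^{1-1/k})$. So for $y\in M'$ near $x_0'$,
$$|w_0(y)-\gamma e_0|\le C\gamma^{1-1/k}|y-x_0'|.\tag{C.3}$$

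Let $y$ lie in the support of $\varphi$. Set $\iota=0$ when we consider $y\in M$, and $\iota=1$ when we consider $y\in M'$. Put
$$z=\frac{y-x}\ell,\qquad w=\frac{y-\tilde\Phi\{s(y)\}}\ell,\qquad\delta=\frac\gamma\ell\le\frac1K.$$
We have $|s(y)|+|y-x_0'|\le CH\langle z\rangle$ and $H\le(\gamma/K)^{1/k}$. Hence (C.2) and (C.3) give
$$w=\delta\{\iota e_0+O(K^{-1/k}\langle z\rangle^k)\}.$$
Also $|w|\le C(\gamma+\ell^{4/3})/\ell\le1$, if $K$ is large and $\gamma_0$ is small.

Apply Lemma C.1 at the point $z-w\in(\Gamma-x)/\ell$, whose tangential component we call $u$. Since $\ell^{k-1}\le\delta/K$,
$$f(y)=\delta\big[\iota\,\chi(u)\,\theta\cdot e_0+O\{(K^{-1/k}+\ell)\langle z\rangle^{-d-1}\}\big].$$
By (3.2), the error term contributes at most $C\delta(K^{-1/k}+\ell)\ell^d$ to the integral.

The main term is nonnegative. The point $x$ is within $C\gamma\le\ell$ of $M'$, so $P'\{B(x,2\ell)\}\ge c\ell^d$. On that ball, $\varphi=1$ and $\chi(u)\ge1$. By (2.2), the main term contributes at least $c\delta\ell^d$. Choose $K$ large and then $\gamma_0$ small. ∎

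From now on $K$ is fixed. We may decrease $\gamma_0$ further.

## Appendix D. Proof of Theorem 3.2

### D.1. Preliminary lemmas and the test functions

**Lemma D.1.** *There is $c_*\in(0,1]$ with the following property. For every $M$, $x_0\in M$ and unit normal $e_0$ at $x_0$, there is a unit normal $\theta_0$ with $\theta_0\cdot e_0\ge1/2$ such that the line $x_0+\mathbb R\theta_0$ has distance at least $c_*$ from $M\setminus B(x_0,\tau/2)$.*

*Proof.* Cover that set by $Cr^{-d}$ balls of radius $r$ centered in it. In the unit normal sphere, the directions whose line passes within $2r$ of a given center have measure at most $Cr^{D-d-1}$. Since $D\ge2d+2$, their union has measure at most $Cr$. For small $r$, it does not cover the cap $\theta_0\cdot e_0\ge1/2$. Take $c_*=r$. ∎

We set $b=c_*/24$ in Appendix C. The family $\mathcal F_n$ has two parts.

*Plane waves.* Include $\cos(\omega\theta\cdot y)$ and $\sin(\omega\theta\cdot y)$, for powers of two $\omega\in[1/n,n]$ and $\theta$ in an $n^{-2}$-net of the unit sphere.

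*Sums of local waves.* Let $H\ge n^{-k}$ be a sufficiently small power of two. Partition all charts of all manifolds of the class into at most $CH^{-C}$ groups, so that any two charts in a group match. Select one chart $\tilde\Phi$, of a manifold $\Gamma$, from each group. For each power of two $\ell\in[n^{-k},H]$ and each $\theta_1$ in an $H$-net of the unit sphere, form
$$\bar f=\sum_{s\in\ell\mathbb Z^d,\ |s|\le H}f_s.\tag{D.1}$$
Here $f_s$ is the local wave of $\Gamma$ at $\tilde\Phi(s)$ with scale $\ell$ and $\kappa=1$. Its direction is the normalized projection of $\theta_1$ onto the normal space at that point. Omit $\bar f$ if one of these projections vanishes.

**Lemma D.2.** *Each function (D.1) satisfies $|\bar f|\le C_2$ and $Q\bar f^2\le CH^d$, for all $\sigma$ and all $Q\in\mathcal Q(\sigma)$.*

*Proof.* When $\kappa=1$, $\lambda$ is real and bounded below. So $F$ is the Fourier transform of a density on the unit sphere with uniformly bounded derivatives. Such a transform is $O(\langle z\rangle^{-(D-1)/2})$ [22, Chapter VIII]. The base points project orthogonally onto a lattice of spacing $\ell$ in $\mathbb R^d$, and $(D-1)/2>d$. This gives $\sum_s|f_s|\le C_2$.

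Given $X=x$ and $\eta\neq0$, the direction of $\eta$ is uniform. Hence $Y\in B(z,r)$ has conditional probability at most $C\min\{1,(r/|x-z|)^{D-1}\}$. Integrating with (3.2) gives $\operatorname{pr}\{Y\in B(z,r)\}\le Cr^d$. Summing over dyadic shells yields $Q|f_s|\le C\ell^d$. Therefore $Q\bar f^2\le C_2\sum_sQ|f_s|\le CH^d$. ∎

Include all the functions $\bar f/C_2$ in $\mathcal F_n$. Then $|\mathcal F_n|\le n^C$.

### D.2. The isotropic case

Assume (3.4), and use the notation of Section C.2. We may suppose that $n$ is large in terms of $R$. We may also suppose that $h_n$ is below any fixed small constant: otherwise $\sigma\ge1$ for large $n$, so $r_n(\sigma)\ge c$, whereas $\gamma\le2$. Note that $\sigma\le n^{h_n}$.

By (2.1), the plane waves in $\mathcal F_n$ give
$$\sup_{|\theta|=1}|\hat\nu_\omega(\omega\theta)|\le n^{-1/3}\qquad\text{for all powers of two }\omega\in[1/n,n].\tag{D.2}$$
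Here we used that $\hat\nu_\omega$ is $2$-Lipschitz. Put $S=M\cup M'$ and $W=G_\omega*\nu_\omega$.

**Step 1: $\gamma\le\gamma_0$.** Let $\omega$ be the largest power of two not exceeding $\min(1,1/\sigma)$. Suppose $\gamma>\gamma_0$. Take a nonnegative bump $\varphi_0$ supported in $B(x_0',\gamma_0)$ and equal to one on $B(x_0',\gamma_0/2)$. Then
$$c(\gamma_0)\le\int\varphi_0\,d\nu_\omega=-\int W(\Delta+\omega^2)\varphi_0\le C(\gamma_0)\int_{B(0,2)}|W|.$$
The $r_0$-neighborhood of $S$ has volume at most $Cr_0^{D-d}$. By (A.1), it contributes at most $Cr_0^{2(D-d)/D}$ to the last integral.

For any fixed large $m$, (D.2) implies the hypothesis of Lemma A.2(1), because $n$ is large and $h_n$ is small. So the rest of the ball contributes at most $C(r_0)e^{-c_0m}$. Choosing $r_0$ small and then $m$ large gives a contradiction.

**Step 2: $\gamma\le Ch_n^k$.** Suppose $H\ge C'h_n$, with $C'$ a large constant. Let $\omega$ be the largest power of two not exceeding $\min(1/H,1/\sigma)$. It lies in $[1/n,n]$.

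Let $c_0$ be the constant of Lemma A.2 for $r_0=\tau/4$. Put $N=12/H$ and $m=\lceil A/H\rceil$, where the constant $A$ is large enough that $m\ge\omega/c_0$ and $C_1^Ne^{-c_0m}\le e^{-3/H}$. Since $H\ge1/\log n$,
$$m\log(C_1m/\omega)\le CH^{-1}\log(e+\sigma/H)\le(C/C')\log n.$$
For large $C'$, (D.2) therefore allows us to apply Lemma A.2(1).

We now bound $W$ close to $M$. Let $\varrho=\operatorname{dist}(y,M)$, and suppose $3H\le\varrho\le\tau/4$. Let $y_*$ be the point at distance $\tau/2$ from $M$ on the normal ray through $y$, and put $r=\tau/2-2H$.

The ball $B(y_*,r)$ has distance at least $H$ from $S$, so $|W|\le CH^{-2D}$ on it. The ball $B(y_*,r/4)$ has distance at least $\tau/4$ from $S$, so $|W|\le Ce^{-c_0m}$ on it. Moreover, $|y-y_*|=tr$ with $1-t\ge\varrho-2H\ge H$. Lemma A.1(3) gives
$$|W(y)|\le CH^{-3D}e^{-3\varrho/H}.$$
For the region $\varrho<3H$, use $\int_{B(0,2)}|W|\le CH^{-D}$, which follows from (A.1). Altogether,
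$$\int_{\varrho\le\tau/4}e^{3\varrho/H}|W|\,dy\le CH^{-3D}.\tag{D.3}$$

Let $f$ be the local wave with data $(M,x_0,e_0,H,\omega H)$. By Lemma C.2, and because $f$ has frequency $\omega$,
$$cH^{k+d-1}\le\int\varphi f\,d\nu_\omega=-\int W\,(2\nabla\varphi\cdot\nabla f+f\Delta\varphi).\tag{D.4}$$
On the support of $\nabla\varphi$, the point $z=(y-x_0)/H$ satisfies $|z|\ge H^{-1/3}/2$. Applying (3.1) to $x_0$ and the point of $M$ nearest to $y$ gives $|e_0\cdot z|\le\varrho/H+1$. Thus (C.1) implies, for every $j$,
$$|F(z)|+|\nabla F(z)|\le C_j|z|^{-3j}e^{3\varrho/H}\le C_jH^je^{3\varrho/H}.$$
By (D.3), the right side of (D.4) is $O(H^j)$ for every $j$. This is a contradiction if $\gamma_0$ is small. Hence $H<C'h_n$, and $\gamma\le Ch_n^k$.

**Step 3: the polynomial bounds.** For $\sigma\le1$, we show that
$$\gamma\le C_R\{\sigma^k+\varepsilon_n^{k/d}+(\sigma^2\varepsilon_n)^{k/(2k+d)}\}.\tag{D.5}$$
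We may assume $H\ge2\sigma$ and $\gamma\ge n^{-k}$. Let $\ell$ be the smallest power of two that is at least $\max(\sigma,K\gamma)$. Then $n^{-k}\le\ell\le H$. Put $\omega=1/\ell$.

Take $\theta_0$ from Lemma D.1. Choose $\bar f$ in (D.1) with $\tilde\Phi$ matching $\Phi$ and $|\theta_1-\theta_0|\le H$. The base point $x$ and direction $\theta$ of each summand satisfy $|x-x_0|+|\theta-\theta_0|\le CH$. So Lemma C.2 applies to each summand.

To remove the cutoff $\varphi$, we claim that
$$\operatorname{dist}(y-x,\mathbb R\theta)\ge3b\,|y-x|\qquad(y\in S,\ |y-x|\ge\ell^{2/3}/2).\tag{D.6}$$
The points $x,y$ lie within $\ell$ of points $\bar x,\bar y\in M$. If $|\bar y-\bar x|\le\tau$, then (3.1) gives $|\theta\cdot(\bar y-\bar x)|\le(1/2+CH)|\bar y-\bar x|$. Otherwise Lemma D.1 gives $\operatorname{dist}(\bar y-\bar x,\mathbb R\theta)\ge c_*-CH$. In both cases, this distance is at least $(c_*/4)|\bar y-\bar x|=6b|\bar y-\bar x|$. Since $\ell/\ell^{2/3}$ is small, (D.6) follows.

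The phases in the integral defining $F$ are $\xi\cdot u+\zeta\cdot v\pm\lambda t$. At $z=(y-x)/\ell$, their gradients in $(\xi,\zeta)$ have norm at least $|u+v|-2b|t|\ge b|z|$. Their higher derivatives are $O(|z|)$. Repeated integration by parts gives $|f_s(y)|\le C_j\ell^j$ for every $j$, for all $y$ as in (D.6).

Since $\gamma\ge\ell^k$, this tail is negligible compared with the bound of Lemma C.2. By (2.2), $Q'f_s-Qf_s\ge c\gamma\ell^{d-1}$. There are at least $c(H/\ell)^d$ summands. Hence (3.4) and Lemma D.2 give
$$c(\gamma/\ell)H^d\le C_R\{(\varepsilon_nH^d)^{1/2}+\varepsilon_n\}.$$
As $\gamma\le\ell$, this implies $(\gamma/\ell)^2H^d\le C_R\varepsilon_n$. If $K\gamma\ge\sigma$, we obtain $\gamma^{d/k}\le C_R\varepsilon_n$. Otherwise we obtain $\gamma^{2+d/k}\le C_R\sigma^2\varepsilon_n$. This proves (D.5).

Steps 2 and 3 together give $\gamma\le C_Rr_n(\sigma)$.

### D.3. The anisotropic case

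**Lemma D.3.** *Let $q\ge(2d+1)(2d+2)$. There are $\epsilon>0$ and a finite set $\Pi$ of maps (2.3) with the following property. For any $M,M'$ in the class, some $\pi\in\Pi$ satisfies $|\pi(x-y)|\ge\epsilon|x-y|$ on each of $M$ and $M'$, and*
$$d_H(\pi M,\pi M')\ge\epsilon\,d_H(M,M').$$

*Proof.* Draw the frame $(A_1,\dots,A_J)$ and the vectors $u_j$ independently and uniformly. Fix a matrix $v$ with $|v|=1$. Choose unit vectors $a,a'$ with $v^\top a=sa'$ and $s\ge p^{-1/2}$. Write $\alpha_j=u_j\cdot a$, and let $Z$ be the $(J+1)\times J$ matrix with columns $A_j^\top a'$. Then $\pi(v)$ is $sZ\alpha/J$ plus a term that does not involve $\alpha$. Integrating first over $\alpha$ gives
$$\operatorname{pr}\{|\pi(v)|\le\epsilon\}\le C\epsilon^J\,\mathbb E\det(Z^\top Z)^{-1/2}.$$

The entries of $Z$ are distinct coordinates of a uniform unit vector. Multiplying $Z$ by an independent $\chi_q$ variable turns it into a standard Gaussian matrix. For that matrix, the square root of the Gram determinant is a product of independent $\chi_2,\dots,\chi_{J+1}$ variables, each with a finite inverse moment. So the probability above is at most $C\epsilon^{2d+1}$.

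Take $x_0,x_0',e_0,\gamma$ as in Section C.2. Let $\mathcal V$ consist of the unit secant directions of $M$, those of $M'$, and, if $\gamma>0$, the directions of $x_0'-x$ for $x\in M$. We claim that $\mathcal V$ has an $\epsilon$-net of size at most $C\epsilon^{-2d}$.

- Directions of secants longer than $\tau/8$ are Lipschitz functions of their endpoints.
- Shorter secants lie in one of boundedly many charts. They are parallel to $\int_0^1D\Phi(s+\rho tw)w\,d\rho$ with $|w|=1$. This vector has norm at least one and is Lipschitz in the $2d$ parameters $(s,t,w)$. In the same way, secants with one endpoint at $x_0$ need only $d$ parameters.
- The vector $(x_0'-x)/(\gamma+|x_0-x|)$ has norm at least $1/3$. It is a convex combination of $e_0$ and a secant direction at $x_0$, so these directions need $d+1\le2d$ parameters.

This proves the claim. For a small fixed $\epsilon$, a union bound now provides $\pi$ with $|\pi(v)|\ge3\epsilon$ on the net. Then $|\pi(v)|\ge2\epsilon$ on $\mathcal V$. Take $\Pi$ to be an $\epsilon$-net, in operator norm, of the maps (2.3). Some member of $\Pi$ satisfies $|\pi(v)|\ge\epsilon$ on $\mathcal V$, and in particular $\operatorname{dist}(\pi x_0',\pi M)\ge\epsilon\gamma$. ∎

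For this $\pi$, both projected signals satisfy Assumption 2.2 in $\mathbb R^{2d+2}$, with new uniform constants. The reach bound follows from (3.1) and the lower Lipschitz bound. The charts come from the inverse function theorem applied to $\pi\circ\Phi_x$. The densities change by Jacobians bounded above and below.

By Section 2.2, the projected noises are conditionally isotropic, with level at most $\sigma$. Let $\mathcal F_n$ consist of the functions $f\circ\pi$, where $\pi\in\Pi$ and $f$ belongs to the isotropic family for the new constants. Section D.2 and Lemma D.3 complete the proof of Theorem 3.2. ∎

## Appendix E. Proof of Theorem 3.3

### E.1. Upper bound

By Bernstein's inequality and a union bound, the true model is accepted with probability at least $1-n^{-k}$. On that event, $\hat\sigma\le\sigma'=2\sigma+n^{-k}$. The true and selected models then both lie in $\mathcal Q(\sigma')$. They satisfy (3.4) with a constant $R$, because $t_n\le C\log n$.

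Theorem 3.2 gives $d_H(\hat M,M)\le Cr_n(\sigma')$. This is at most $Cr_n(\sigma)$, since $r_n(3\sigma)\le Cr_n(\sigma)$ and $r_n(3n^{-k})\le C\varepsilon_n^{k/d}$. The complementary event adds at most $2n^{-k}\le2r_n(\sigma)$ to the expected loss.

### E.2. Lower bound

Let $U$ be uniform on $\mathbb S$. For a function $g$ on $\mathbb S$, put $X_g=\{1+g(U)\}U$, with support $M_g$. If the $C^k$ norm of $g$ is below a small constant, then $X_g$ satisfies Assumption 2.2. For two such functions, $d_H(M_g,M_{g'})\ge c\|g-g'\|_\infty$.

We bound the risk below by each term of $r_n(\sigma)$, using isotropic noise independent of $U$. It suffices to treat large $n$, since the minimax risk is nonincreasing in $n$ and $r_n$ is bounded.

*The first two terms.* Take $m\asymp h^{-d}$ disjoint caps of radius $h$. On cap $j$, place a bump $g_j$ of height $ch^k$ and small $C^k$ norm. Let $g=\sum_j\pm g_j$ with independent fair signs, and reveal $U_1,\dots,U_n$ to the estimator. An estimate with error below a small multiple of $h^k$ determines all the signs.

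First let $\eta=0$ and $h=c_1\varepsilon_n^{1/d}$, with $c_1$ so small that each cap has mass at most $\varepsilon_n/2$. The expected number of empty caps tends to infinity, and their indicators are negatively correlated. So some cap is empty with probability tending to one. Its sign is guessed wrongly with probability $1/2$. The risk is therefore at least $c\varepsilon_n^{k/d}$.

Now let $\sigma>0$ and $\eta\sim\mathcal N(0,s^2I)$ with $s=\min(1,\sigma)/(2\sqrt D)$. This noise has level at most $\sigma$ by Markov's inequality. Put $h=c_1(s^2\varepsilon_n)^{1/(2k+d)}$.

Given the $U_i$, the signs are observed in independent Gaussian shift experiments. At least half of the caps contain at most $2n/m$ points. For each of them, the error probability is at least
$$\operatorname{pr}\{\mathcal N(0,1)>C(nh^{2k+d})^{1/2}/s\}\ge n^{-d/(4k+2d)},$$
provided $c_1$ is small. Since $m\ge c\varepsilon_n^{-d/(2k+d)}$, the probability of guessing all signs tends to zero. This gives the second term.

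*The third term.* Use coordinates in the span of $\mathbb S$, and let $g(u)=cm^{-k}\operatorname{Re}(2u_1+2iu_2)^m$ for an integer $m\ge1$. Its $C^k$ norm is small, and $d_H(M_g,M_{-g})\ge cm^{-k}$.

The law of $X_g$ is invariant under rotation by $2\pi/m$ in the first two coordinates. So a monomial $(x_1+ix_2)^a(x_1-ix_2)^{a'}x_3^{a_3}\cdots$ of degree less than $m$ has mean zero unless $a=a'$. If $a=a'$, the monomial is unchanged by these rotations, whatever the angle. Rotation by $\pi/m$ takes the law of $X_g$ to that of $X_{-g}$. The two laws therefore have equal moments of all degrees less than $m$.

Let $\rho$ be a radial Schwartz probability density, with mass at least $3/4$ in the unit ball, whose Fourier transform is supported in a ball of radius $b_0$. A normalized and rescaled square of the Fourier transform of a radial bump has these properties. Give $\eta$ the density $\rho_\sigma=\sigma^{-D}\rho(\cdot/\sigma)$.

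Bernstein's inequality for band-limited functions gives $\|(x\cdot\nabla)^m\rho_\sigma\|_1\le(b_0/\sigma)^m$ for $|x|\le1$. By Taylor's formula, the total variation distance between the two laws of $Y$ is at most
$$(b_0/\sigma)^m/m!\le\{eb_0/(\sigma m)\}^m.$$

Take $m=\lceil A/\min(1,\sigma,h_n)\rceil$. With $t=\sigma\log n$,
$$\sigma m\ge A\max\{1,t/\log(e+t)\}\ge cA(e+t)^{1/2}=cA\,n^{h_n/2}.$$
For a large constant $A$, the distance is at most $n^{-A/2}\le n^{-2}$. The distance between the laws of the two samples is then at most $1/n$. Le Cam's two-point inequality bounds the risk below by $cm^{-k}$, which is the third term. ∎

For known $\mathcal N(0,s^2I)$ noise with fixed $s$, the $L^1$ bound on the $m$th derivative becomes $s^{-m}\sqrt{m!}$. The same argument, with $m=\lceil A\log n/\log\log n\rceil$, gives the lower bound $c(\log\log n/\log n)^k$ quoted in Section 3.3.
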